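\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal coresets for Poisson regression\\ with ID- and square root-link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coresets for Poisson regression with ID- and square root-link on the shifted domain of Lie and Munteanu, where every linear predictor exceeds $\eta$. Let $d$ be the dimension, $Y\ge3$ an upper bound on the counts, $N=\min\{d,Y/\log Y\}$ and $L=\log(Y/\eta)$. For the square root-link we compute, for every dataset, a $(1\pm\eps)$-coreset of size $O(\eps^{-2}dNL\log(eL/\log N))$. The ID-link costs one more factor, $\log(eY/(N\log Y))$. This removes the unbounded complexity parameter $\rho$ from the previous bounds, saves a factor $\min\{d,1/\eps\}$, and replaces their $\sqrt{Y/\log Y}$ factor by logarithms. We prove lower bounds that match up to an absolute constant, simultaneously in $d,Y,\eta$ and $\eps$, once $d\gtrsim\eps^{-2}\log L$ and $Y/\eta$ is large enough. In particular, the optimal size is linear in $d$ for bounded counts and essentially quadratic for large counts. We also show that the previously stated $\log\log(1/\eta)$ dependence cannot hold, and we extend coresets and domain shifting to $p$th-root-links with $p>2$.
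\end{abstract}

\section{Introduction}

A coreset replaces a large dataset by a small weighted subset with nearly the same loss at every parameter vector. Consider rows $x_1,\dots,x_n\in\R^d$ with first coordinate $1$, and counts $y_1,\dots,y_n\in\mathbb N_0$. The negative log-likelihood of the Poisson model with $p$th-root-link is
\[
f(\beta)=\sum_{i=1}^n g_{y_i}(x_i\beta),\qquad g_y(z)=z^p-py\log z+\log(y!).
\]
The singularity at $z=0$ rules out sublinear coresets on the whole domain of $f$. Lie and Munteanu \cite{LM} proved this and proposed the shifted domain $D(\eta)=\{\beta: x_i\beta>\eta\text{ for all }i\in[n]\}$, which contains a near-optimal solution when $\eta$ is small. A \emph{$(1\pm\eps)$-coreset on $D(\eta)$} of size $k$ is a vector $w\in\R^n_{\ge0}$ with $k$ nonzero entries such that
\begin{equation}\label{eq:coreset}
\forall\beta\in D(\eta):\quad |f_w(\beta)-f(\beta)|\le\eps f(\beta),\qquad\text{where } f_w(\beta)=\sum\nolimits_i w_ig_{y_i}(x_i\beta).
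\end{equation}
Their coreset theorem states the size
\begin{equation}\label{eq:old}
\tilde O\big(\eps^{-2}d\min\{d,\eps^{-1}\log n\log y_{\max}\}\cdot m_p\big),
\end{equation}
where $m_1=\rho d\log\log(d)\sqrt{y_{\max}/\log y_{\max}}+\log\log(1/\eta)$ and $m_2=\rho d+\log y_{\max}+\log\log(1/\eta)$. Here
$\rho=\sup_\beta\sum_i|x_i\beta|^p/\sum_i|x_i\beta-y_i^{1/p}|^p$. This parameter is unbounded, and it is infinite when the model fits nonzero counts exactly.

We ask for the right size without assumptions on the data. Throughout, $d\ge3$ and $\eta\in(0,1]$. We put $Y=\max\{3,y_{\max}\}$ and
\begin{gather*}
R=\frac{Y}{\log Y},\qquad N=\min\{d,R\},\qquad L=\log\frac Y\eta,\qquad \Lambda=\frac{L}{\log N},\\
J=\begin{cases}\log(eR/N)&p=1,\\ 1&p=2,\end{cases}\qquad\qquad \Gamma=d\,N J L\log(e\Lambda).
\end{gather*}
Note that $1\le\log N\le L$ and $1\le J\le L$.

\subsection{Our contributions}

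\begin{enumerate}
\item For $p\in\{1,2\}$, every dataset has a coreset of size $O(\Gamma/\eps^2)$, computable in randomized polynomial time (Theorem~\ref{thm:coreset}). Neither $\rho$ nor $n$ appears, and no logarithm is hidden.
\item We prove a matching $\Omega(\Gamma/\eps^2)$ lower bound (Theorem~\ref{thm:lower}). It holds for small $\eps$ when $d\gtrsim\eps^{-2}\log(e\Lambda)$ and $Y/\eta$ exceeds a constant. For $p=2$ it also needs $Y/\eta^2\ge N^2$. In this range the optimal size has the following order.
\begin{center}
\begin{tabular}{lll}\toprule
counts & ID-link & square root-link\\\midrule
$Y=O(1)$ & $\eps^{-2}d\,L\log L$ & the same\\
$Y\le d$ & $\eps^{-2}d\,(Y/\log Y)\,L\log(e\Lambda)$ & the same\\
$Y\ge d^2$ & $\eps^{-2}d^2\log(Y)\,L\log(e\Lambda)$ & $\eps^{-2}d^2L\log(e\Lambda)$\\\bottomrule
\end{tabular}
\end{center}
\item Our dependence on $\eta$ is larger than that of \eqref{eq:old}. This is unavoidable: the $\log\log(1/\eta)$ dependence fails already for $d=3$ and $y_{\max},\rho\le2$ (Lemma~\ref{lem:eta}).
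\item We give coresets for every real $p>2$ (Proposition~\ref{prop:largep}). Optimizing over the shifted domain then gives a $(1+\eps)$-approximation for $p=1$ and all $p\ge2$ (Theorem~\ref{thm:main}). The case $p\ge3$ was left open in \cite{LM}.
\end{enumerate}

\subsection{Our techniques}

We split the loss into a polynomial part, a Lipschitz part and a \emph{barrier} that contains the singularity. The data are reduced in rounds. Each round projects a Gaussian vector onto a convex set, which yields a partial coloring that preserves the polynomial part. The projection is odd and Lipschitz, so the coloring is subgaussian, and the other two parts can be handled by covering numbers.

The barrier determines the size. A direct VC argument bounds its metric entropy by $d\log(NL)$, which is too large. We first divide the queries into $e^{O(d)}$ cells, inside which almost all relevant predictors are known to relative precision $N^{-\Omega(1)}$. Only points very close to the singularity remain undetermined. They are expensive and therefore few, and the VC argument applied to them alone gives $d\log(e\Lambda)$.

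For the lower bound, the loss is flat at its minimum and steep at the singularity. A perturbation of relative size $N^{-1/2}$ thus has little effect on $N$ well-fitted clusters, while it completely changes the loss of one cluster that has been pushed to the singularity. All clusters can therefore reuse the same $\Theta(d)$ coordinates, and each needs its own coreset. For the ID-link we nest $J$ such families at different scales.

\subsection{Related work}

The closest work is \cite{LM}, from which we take the problem and the domain shift. The log-link admits no sublinear coresets \cite{MMK}. Domain shifting was recently applied to transformation models \cite{DIKMO}. We know of no earlier improvement of \eqref{eq:old}. Jambulapati, Lee, Liu and Sidford \cite{JLLS24} give near-linear sparsifiers for losses whose square root is auto-Lipschitz. The Poisson loss is not of this kind, and our lower bound excludes near-linear size for large counts.

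Several tools are borrowed. Coloring by Gaussian projection is due to Rothvoss \cite{Rot}, and its iteration for sparsification is due to Reis and Rothvoss \cite{RR}. Using one set of scores per scale comes from \cite{JLLS24}. Scores and covers derived from a log-concave measure come from \cite{JLLS23}, building on the shift proof of the dual Sudakov inequality \cite{LT}.

\section{Preliminaries and the Poisson $p$th-root-link model}

We write $A\lesssim B$ for $A\le CB$ with an absolute constant $C$. Unless stated otherwise, $p\in\{1,2\}$. Put $u=(\beta,1)\in\R^{d+1}$. Let $a_i=(y_i^{-1/p}x_i,-1)$ if $y_i\ge1$, and $a_i=0$ otherwise. The relative residual $t_i=a_iu$ satisfies $1+t_i>e^{-L}$ on $D(\eta)$. With $\phi(t)=t-\log(1+t)\ge0$ and $c_y=y-y\log y+\log(y!)$, substitution gives
\begin{equation}\label{eq:split}
g_{y_i}(x_i\beta)=P_i(\beta)+p\,y_i\phi(t_i),\qquad
P_i(\beta)=\begin{cases}c_{y_i}+(p-1)y_it_i^2&y_i\ge1,\\ (x_i\beta)^p&y_i=0.\end{cases}
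\end{equation}
Stirling's bounds give $\max\{1,\frac12\log(2\pi y)\}\le c_y\le1+\frac12\log y$. Hence $c_y\ge y/(2R)$ for $1\le y\le Y$.

We separate the singularity by writing $\phi=\phi_0+B$, where
\[
\phi_0(t)=t-\log\max\{1+t,\tfrac12\},\qquad B(t)=\max\Big\{0,\log\frac1{2(1+t)}\Big\}.
\]
On $D(\eta)$ we have $0\le B(t_i)\le L$. Let $\phi_1(t)=\phi_0(t)-t$ if $p=1$, and $\phi_1=\phi_0$ if $p=2$. We compare these functions with the even convex function $H(t)=(1+t^2)^{p/2}-1$.

\begin{lemma}\label{lem:loss}
The following hold for $t,t'>-1$, and (d) holds for all real $t,t'$.
\begin{enumerate}
\item[(a)] $H(t)\le2((p-1)t^2+p\phi(t))$ and $B(t)+\mathbf 1[B(t)>0]\lesssim\phi(t)$.
\item[(b)] $(\phi_0(t)-\phi_0(t'))^2\lesssim(H(t)+H(t'))\,H(t-t')$.
\item[(c)] $(\phi_1(t)-\phi_1(t'))^2\lesssim H(t-t')$.
\item[(d)] $H(t+t')+H(t-t')\le2H(t)+2H(t')$.
\end{enumerate}
\end{lemma}

\section{Coreset construction}

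We describe one round. It starts with $m$ of the points, indexed by $[m]$, with weights $w_i>0$. The domain $D(\eta)$ is always that of the full data. Put
\[
F=f_w,\qquad v_i=w_iy_i,\qquad V=\sum\nolimits_iv_i,\qquad \Phi(u)=\sum\nolimits_iv_iH(a_iu).
\]
If $V=0$, only the polynomial part is present and the next two subsections are skipped. By \eqref{eq:split} and Lemma~\ref{lem:loss}(a), every $\beta\in D(\eta)$ satisfies
\begin{equation}\label{eq:budget}
F(\beta)\ge\frac V{2R},\qquad \Phi(u)\le2F(\beta),\qquad \sum\nolimits_iv_i\big(B(t_i)+\mathbf 1[B(t_i)>0]\big)\lesssim F(\beta).
\end{equation}
A \emph{scale} is a number $s=2^jV\ge V/(2R)$ with $j\in\mathbb Z$. The sets $U_s=\{\beta\in D(\eta):s/2<F(\beta)\le s\}$ partition $D(\eta)$. There are $O(L)$ scales $s\le V$. We set
\[
\sigma_s=NJ/m\quad\text{for }s\le V,\qquad\qquad \sigma_s=V/(sm)\quad\text{for }s>V.
\]

\subsection{Bounding the sensitivities}

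Let $\mathcal E$ be the span of the $a_i$. We identify $u$ with its orthogonal projection onto $\mathcal E$. For $\tau>0$, let $\mu_\tau$ be the probability measure on $\mathcal E$ with density proportional to $e^{-\Phi/\tau}$, and let $r_i(\tau)=\E_{\zeta\sim\mu_\tau}|a_i\zeta|$.

\begin{lemma}\label{lem:gibbs}
\begin{enumerate}
\item[(a)] $\sum_iv_iH(r_i(\tau))\le(d+1)\tau$.
\item[(b)] $\mu_\tau(u+W)\ge e^{-\Phi(u)/\tau}\mu_\tau(W)$ for every symmetric Borel set $W\subseteq\mathcal E$.
\item[(c)] If $\Phi(u)\le2\tau$, then $|a_iu|\le17r_i(\tau)$ for all $i$.
\end{enumerate}
\end{lemma}

We \emph{freeze} the most sensitive points, which keep their weights in this round. The other points are \emph{free}.

\begin{lemma}\label{lem:freeze}
For any constant $\gamma>0$ one can freeze at most $\gamma m$ indices so that, for every free $i$ and every scale $s$:
\begin{enumerate}
\item[(a)] if $s\ge V/(2N)$, then $v_i\lesssim\sigma_ss$;
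\item[(b)] if $s<V/(2N)$, then $v_iH(t_i)\lesssim\sigma_ss$ for all $\beta\in U_s$;
\item[(c)] if $s\le V$, then $v_iH(r_i(s/d))\lesssim Ls/m$.
\end{enumerate}
\end{lemma}

\subsection{Bounding the covering numbers}

For $\beta\in U_s$, define $h_s(\beta),b_s(\beta)\in\R^m$ to be zero on frozen indices. On free indices let
\[
h_s(\beta)_i=\frac{v_i}s\cdot\begin{cases}\phi_0(t_i)&s<V/(2N),\\ \phi_1(t_i)&s\ge V/(2N),\end{cases}
\qquad\qquad b_s(\beta)_i=\frac{v_i}sB(t_i).
\]
Let $\cN(T,r)$ be the least number of Euclidean balls of radius $r$ that cover $T$.

\begin{lemma}\label{lem:smooth}
We have $\|h_s(\beta)\|_2\lesssim\sqrt{\sigma_s}$, and $\log\cN(h_s(U_s),\delta\sqrt{\sigma_s})\lesssim d\log(e/\delta)$ for $\delta\in(0,1]$.
\end{lemma}

The next lemma is the main step of the upper bound.

\begin{lemma}\label{lem:barrier}
We have $\|b_s(\beta)\|_2\lesssim\sqrt{\sigma_sL}$, and for $\delta\in(0,1]$,
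\[
\log\cN\big(b_s(U_s),\delta\sqrt{\sigma_sL}\big)\lesssim\begin{cases}d\log(e\Lambda/\delta)&s\le V,\\ d\log(eL/\delta)&s>V.\end{cases}
\]
\end{lemma}

\subsection{Combining the results by partial coloring}

The polynomial part is controlled by a closed symmetric convex set $K\subseteq\R^m$. For $p=1$, the $P_i$ are affine, and we take
\[
K=\Big\{\chi:\ \sum\nolimits_i\chi_iw_iP_i\equiv0,\ \ \sum\nolimits_i\chi_iv_ia_i=0\Big\}.
\]
This subspace has codimension at most $2d+2$. For $p=2$, write $w_iP_i(\beta)=u^\top M_iu$ with $M_i\succeq0$. With $M=\sum_iM_i$ and $\kappa=2000\sqrt{d/m}$, we take
\[
K=\Big\{\chi:\ -\kappa M\preceq\sum\nolimits_i\chi_iM_i\preceq\kappa M\Big\}.
\]
For $I\subseteq[m]$ let $K_I=\{\chi\in K:\chi_i=0\text{ for }i\in I\}$.

\begin{lemma}\label{lem:color}
There are absolute constants $\gamma,C>0$ with the following property. Let $m\ge Cd$ and $|I_0|\le\gamma m$. Let $\chi$ be the point of $K_{I_0}\cap[-1,1]^m$ nearest to a standard Gaussian vector. Then $\E e^{\langle\chi,b\rangle}\le e^{\|b\|_2^2/2}$ for all $b\in\R^m$. With probability at least $1/2$, at least $\gamma m$ coordinates of $\chi$ equal $\pm1$.
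\end{lemma}

Replacing $w_i$ by $w_i(1+\chi_i)$, possibly after negating $\chi$, removes a constant fraction of the points. Iterating gives the coreset. Running times refer to real arithmetic, with nearest points computed by convex optimization as in \cite{RR,Rot}.

\begin{theorem}\label{thm:coreset}
Let $p\in\{1,2\}$ and $\eps\in(0,1)$. For every dataset, a randomized algorithm with polynomial expected running time returns weights with
\[
k=O\big(\eps^{-2}\,d\,NJL\log(e\Lambda)\big)=O(\Gamma/\eps^2)
\]
nonzero entries. With probability at least $9/10$ they form a $(1\pm\eps)$-coreset on $D(\eta)$.
\end{theorem}

For higher roots, ordinary sensitivity sampling also gives a bound without $\rho$. We do not claim that this bound is optimal.

\begin{proposition}\label{prop:largep}
Fix a real $p>2$, let $\eps\in(0,1)$ and put $S=dL+d^{p/2}$. Every dataset has a $(1\pm\eps)$-coreset on $D(\eta)$ of size $O_p(\eps^{-2}dS\log(S)\log(eL/\eps))$.
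\end{proposition}

\section{Main approximation result}

We now choose $\eta$ so that the coreset solves the problem on the original domain $D(0)$. Suppose that $n_+\ge1$ of the counts are positive. Zero counts may have arbitrarily small loss, so we let the shift depend on $n_+/n$. For integers $p\ge3$, the obstruction in \cite{LM} concerns shifts that are independent of the counts. A shift smaller by a factor $Y$ avoids it and at most doubles $L$.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, and let $c>0$ be a small absolute constant. Put $\eta=c\eps n_+/n$ for $p\in\{1,2\}$, and $\eta=c\eps n_+/(pYn)$ for $p>2$. Let $w$ be a $(1\pm\eps/10)$-coreset on $D(\eta)$, as given by Theorem~\ref{thm:coreset} or Proposition~\ref{prop:largep}. If $\tilde\beta\in D(\eta)$ minimizes $f_w$ over $D(\eta)$ up to a factor $1+\eps/10$, then
\[
f(\tilde\beta)\le(1+\eps)\inf_{\beta\in D(0)}f(\beta).
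\]
\end{theorem}

As in \cite{LM}, the optimizer needs access to the constraints defining $D(\eta)$. These are not counted in the coreset size.

\section{Lower bounds}

Every factor in Theorem~\ref{thm:coreset} is needed, including the extra factor $J$ for the ID-link.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\in\{1,2\}$, let $Y\ge3$ be an integer, and suppose that
\[
0<\eps\le c,\qquad L\ge C,\qquad d\ge C\eps^{-2}\log(e\Lambda).
\]
If $p=2$, suppose also that $Y/\eta^2\ge N^2$. Then there is a dataset in $\R^d$, with all counts equal to $Y$, for which every $(1\pm\eps)$-coreset on $D(\eta)$ has size at least $c\,\Gamma/\eps^2$.
\end{theorem}

A variant of the circle example in \cite{LM} shows that bounded $\rho$ does not allow a doubly logarithmic dependence on $1/\eta$.

\begin{lemma}\label{lem:eta}
Let $p\in\{1,2\}$, let $m$ be large, and put $\eta=e^{-m^2}$. There is a dataset with $n=2m$, $d=3$, $y_{\max}=2$ and $\rho\le2$ for which every $(1\pm\frac12)$-coreset on $D(\eta)$ has size at least $m$.
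\end{lemma}

For these parameters \eqref{eq:old} is polylogarithmic in $m$. The step of \cite{LM} that fails is in the sensitivity bound. Points are grouped there by their loss at a query $\beta$, and the groups are then treated as fixed in the supremum over $\beta$.

\section{Concluding remarks}

Theorems~\ref{thm:coreset} and~\ref{thm:lower} determine the worst-case coreset size for both links up to a constant, in the range of the latter theorem. We have not determined it in low dimension, for $p=2$ with $Y/\eta^2<N^2$, or for other $p$. Our construction solves a convex program in each round and is slower than the sampling algorithm of \cite{LM}. It is open whether the optimal size can be reached in nearly linear time.

{\small
\begin{thebibliography}{99}
\bibitem{BL} W.~Bednorz and R.~Lata\l a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.} 162, 1989.
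\bibitem{DIKMO} Z.~Ding, K.~Ickstadt, N.~Klein, A.~Munteanu and S.~Omlor. Scalable learning of multivariate distributions via coresets. arXiv:2603.19792, 2026.
\bibitem{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{JLLS23} A.~Jambulapati, J.~R.~Lee, Y.~P.~Liu and A.~Sidford. Sparsifying sums of norms. \emph{FOCS}, 2023.
\bibitem{JLLS24} A.~Jambulapati, J.~R.~Lee, Y.~P.~Liu and A.~Sidford. Sparsifying generalized linear models. \emph{STOC}, 2024. arXiv:2311.18145.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LLS} Y.~Li, P.~M.~Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.} 62, 2001.
\bibitem{LM} H.~C.~Lie and A.~Munteanu. Data subsampling for Poisson regression with $p$th-root-link. \emph{NeurIPS}, 2024. arXiv:2410.22872.
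\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{MMK} A.~Molina, A.~Munteanu and K.~Kersting. Coresets for dependency networks. arXiv:1710.03285, 2017.
\bibitem{RR} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. \emph{SODA}, 2020. arXiv:1907.02145.
\bibitem{Rot} T.~Rothvoss. Constructive discrepancy minimization for convex sets. \emph{SIAM J. Comput.} 46, 2017.
\end{thebibliography}}

\appendix

\section{Details on the tools}

Besides Gaussian concentration for Lipschitz functions, we use the following results.
\begin{enumerate}
\item[(T1)] \emph{Dudley's inequality} \cite{LT}. If $\E e^{\langle\chi,b\rangle}\le e^{\|b\|_2^2/2}$ for all $b$, and $\|b\|_2\le r$ on $T$, then $\E\sup_{b\in T}|\langle\chi,b\rangle|\lesssim\int_0^r\sqrt{\log(2\cN(T,x))}\,dx$.
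\item[(T2)] \emph{VC covers} \cite{Hau}. Let $\Pr$ be a probability measure and $\alpha>0$. A set system of VC dimension $\Delta$ has an $\alpha$-net of size $\exp(O(\Delta\log(e+1/\alpha)))$ for the distance $\Pr(S\triangle S')$.
\item[(T3)] \cite[Theorem 1]{RR}. Let $A_1,\dots,A_m\succeq0$ be $D\times D$ matrices with $\sum_iA_i\preceq I$, where $m\ge100$ and $m>D$. Let $\alpha\in(0,1)$. With probability at least $1/2$, a standard Gaussian vector is within distance $\alpha\sqrt m$ of $\{\chi:\|\sum_i\chi_iA_i\|_{\rm op}\le(50/\alpha)\sqrt{D/m}\}$.
\item[(T4)] \emph{Log-concave measures} \cite{LV}. A linear image $Z\in\R$ of a symmetric log-concave vector satisfies $\Pr(|Z|>x\,\E|Z|)\lesssim e^{-cx}$. Log-concave densities can be sampled approximately in polynomial time.
\item[(T5)] \emph{Talagrand's contraction and minoration inequalities}, see \cite[Section 2]{BL}. Let $\xi$ be uniform on $\{\pm1\}^\nu$. Clipping all coordinates of $z_1,\dots,z_q\in\R^\nu$ to $[-1,1]$ does not increase $\E\max_a\langle z_a,\xi\rangle$. If the $z_a$ lie in $[-1,1]^\nu$ and have pairwise distances at least $r$, then $\E\max_a\langle z_a,\xi\rangle\gtrsim\min\{r\sqrt{\log q},r^2\}$.
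\item[(T6)] \emph{Relative approximation} \cite{LLS}. Let $\eps,\nu\in(0,1)$, and consider $[0,1]$-valued functions of pseudo-dimension $\Delta$. With probability $9/10$, an i.i.d.\ sample of size $O(\eps^{-2}\nu^{-1}\Delta\log(e/\nu))$ estimates every mean $\mu$ within $\eps(\mu+\nu)$.
\item[(T7)] \emph{Lewis's bound}, see \cite{BLM}. For $p\ge2$ and rows $z_i\in\R^D$, we have $\sum_i\sup_u\big(|z_iu|^p/\sum_j|z_ju|^p\big)\le D^{p/2}$.
\end{enumerate}

\section{Proofs for the Poisson $p$th-root-link model}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Let $H_1(t)=\sqrt{1+t^2}-1$. It is within constant factors of $\min\{t^2,|t|\}$, and $H_1\le H$.

(a) For $t\le0$ we have $\phi(t)\ge t^2/2\ge H_1(t)$. For $t\ge0$ we have $\phi'(t)=t/(1+t)\ge H_1'(t)/\sqrt2$. This gives the first claim for $p=1$, and it is immediate for $p=2$. If $B(t)>0$, then $t<-1/2$. In that case $\phi(t)\ge\log2-1/2>0$ and $B(t)\le\phi(t)+1$.

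(b) Put $x=\max\{|t|,|t'|\}$ and $\Delta=|t-t'|\le2x$. Since $|\phi_0'(t)|\le\min\{2|t|,1\}$ almost everywhere, the left side is at most $4\min\{x,1\}^2\Delta^2$. If $\Delta\le1$, this is $O(H_1(x)H_1(\Delta))$. If $\Delta>1$, then $x>1/2$ and $\Delta^2\le2x\Delta\lesssim H_1(x)H_1(\Delta)$.

(c) For $p=1$ the left side is at most $\log^2(1+2\Delta)\lesssim H_1(\Delta)$. For $p=2$ it is at most $\Delta^2=H(\Delta)$.

(d) The function $k(x)=H(\sqrt x)$ is concave with $k(0)=0$, and hence subadditive. So $k((t+t')^2)+k((t-t')^2)\le2k(t^2+t'^2)\le2k(t^2)+2k(t'^2)$.
\end{proof}

\section{Proofs for the coreset construction}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
(a) Jensen's inequality, convexity of $\Phi$ and integration by parts give
\[
\sum\nolimits_iv_iH(r_i(\tau))\le\E\Phi(\zeta)\le\E\langle\zeta,\nabla\Phi(\zeta)\rangle=\tau\dim\mathcal E.
\]
(b) Let $Z$ be the normalizing constant. By symmetry, the AM--GM inequality and Lemma~\ref{lem:loss}(d),
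\[
\mu_\tau(u+W)=\frac1Z\int_W\frac{e^{-\Phi(\zeta+u)/\tau}+e^{-\Phi(\zeta-u)/\tau}}2\,d\zeta\ge\frac1Z\int_We^{-(\Phi(\zeta)+\Phi(u))/\tau}\,d\zeta.
\]
(c) Write $r=r_i(\tau)$. The slab $W=\{|a_i\zeta|\le2r\}$ has measure at least $1/2$. On $u+W$ we have $|a_i\zeta|\ge|a_iu|-2r$. By (b), $r\ge(|a_iu|-2r)e^{-2}/2$, and $2+2e^2<17$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Let $\pi_i(\tau)=v_iH(r_i(\tau))/((d+1)\tau)$, so that $\sum_i\pi_i(\tau)\le1$. Define
\[
\varsigma_i=\frac{v_i}V+\frac1J\max_{s<V/(2N)}\pi_i(s)+\frac1L\max_{s\le V}\pi_i(s/d),
\]
where $s$ ranges over scales and an empty maximum is zero. For $p=1$ the first maximum has $O(J)$ terms. For $p=2$ the measure $\mu_\tau$ is Gaussian and $\pi_i(\tau)$ does not depend on $\tau$. The second maximum has $O(L)$ terms. Thus $\sum_i\varsigma_i=O(1)$. Freeze the $\lfloor\gamma m\rfloor$ indices with the largest scores. Every free index has $\varsigma_i=O(1/m)$, which gives (a) and (c).

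A scale $s<V/(2N)$ exists only if $N<R$, and then $N=d$. For $\beta\in U_s$ we have $\Phi(u)\le2s$. Lemma~\ref{lem:gibbs}(c) and $H(17x)\le17^2H(x)$ give $v_iH(t_i)\lesssim ds\,\pi_i(s)\lesssim dJs/m=\sigma_ss$.
\end{proof}

Below, $u'$ and $t_i'$ belong to a second query $\beta'\in U_s$.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
If $s<V/(2N)$, combine Lemmas~\ref{lem:loss}(b) and~\ref{lem:freeze}(b). Otherwise combine Lemmas~\ref{lem:loss}(c) and~\ref{lem:freeze}(a). In both cases
\[
\|h_s(\beta)-h_s(\beta')\|_2^2\lesssim\sigma_s\Phi(u-u')/s.
\]
The same calculation with $t_i'=0$ gives $\|h_s(\beta)\|_2^2\lesssim\sigma_s$. The set $\{\Phi\le2s\}$ is the unit ball of a norm on $\mathcal E$, and it contains $u$ for every $\beta\in U_s$. For $\alpha\le1$, these vectors therefore have an $\alpha$-net of size $(3/\alpha)^{d+1}$ in this norm. By convexity, distance at most $\alpha$ implies $\Phi(u-u')\le2\alpha s$. Take $\alpha$ to be a small multiple of $\delta^2$.
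\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Write $v(A)=\sum_{i\in A}v_i$, $b=b_s(\beta)$ and $b'=b_s(\beta')$. Let $A_s$ be the set of free $i$ with $B(t_i)>0$ for some $\beta\in U_s$. All vectors $b$ are supported on $A_s$. Since $B(t)>0$ implies $H(t)\gtrsim1$, Lemma~\ref{lem:freeze}(a,b) gives $v_i\lesssim\sigma_ss$ on $A_s$. Consequently, for $A\subseteq A_s$,
\begin{equation}\label{eq:dist}
\|(b-b')|_A\|_2^2\lesssim\sigma_s\sum_{i\in A}\frac{v_i}s\big(B(t_i)-B(t_i'))^2.
\end{equation}
Also $\|b\|_1\lesssim1$ by \eqref{eq:budget}, and $\|b\|_\infty\lesssim\sigma_sL$. This proves the norm bound.

\textbf{Step 1: a VC bound.} Let $A\subseteq A_s$ with $0<v(A)\le\lambda s$. On $A\times[0,L]$, choose $i$ proportionally to $v_i$ and $x$ uniformly. The sets
\[
S_\beta=\{(i,x):B(t_i)>x\}=\{(i,x):a_iu<e^{-x}/2-1\}
\]
are preimages of halfspaces in $\R^{d+2}$, so they have VC dimension $O(d)$. The right side of \eqref{eq:dist} is at most $\sigma_s\lambda L^2\Pr(S_\beta\triangle S_{\beta'})$. By (T2),
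\begin{equation}\label{eq:vc}
\log\cN\big(b_s(U_s)|_A,\ \delta\sqrt{\sigma_sL}\big)\lesssim d\log(e+\lambda L/\delta^2).
\end{equation}
For $s>V$, taking $A=A_s$ and $\lambda=1$ finishes the proof.

Let $s\le V$. Then $v(A_s)\lesssim m\sigma_ss\le NLs$, so \eqref{eq:vc} gives the bound $O(d\log(eNL/\delta))$. Put $Q=N^{1/10}$, and let $C_1$ be a large constant. If $L/\delta\ge Q/C_1$, then $\log N\lesssim\log(eL/\delta)$, and hence $\Lambda/\delta\gtrsim\sqrt{L/\delta}$. The bound just obtained is then $O(d\log(e\Lambda/\delta))$. From now on assume $L/\delta<Q/C_1$. In particular, $Q\ge C_1$ and $L\le Q$.

\textbf{Step 2: cells.} Call $i\in A_s$ \emph{heavy} if $v_i>\sigma_ss/Q^2$, and \emph{light} otherwise. For heavy $i$, Lemma~\ref{lem:freeze}(c) gives $H(r_i(s/d))\lesssim LQ^2/N\le Q^{-7}$. So $r_i(s/d)\lesssim Q^{-3}$, and (T4) gives $\mu_{s/d}(|a_i\zeta|>Q^{-2})\lesssim e^{-cQ}$. Moreover $v(A_s)\lesssim Q^{11}s$. For large $C_1$, Markov's inequality shows that the symmetric set
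\[
W=\big\{\zeta\in\mathcal E:\ v(\{i\text{ heavy}:|a_i\zeta|>Q^{-2}\})\le s/Q^4\big\}
\]
has $\mu_{s/d}(W)\ge1/2$. By Lemma~\ref{lem:gibbs}(b), $\mu_{s/d}(u+W)\ge e^{-2d}/2$ for all $\beta\in U_s$.

Choose a maximal family of \emph{centers} $\beta'\in U_s$ whose sets $u'+W$ are disjoint. There are at most $2e^{2d}$ centers. By maximality, each $\beta\in U_s$ can be assigned to a center with $u-u'\in W-W$. Then the set
\[
E=\{i\text{ heavy}:|t_i-t_i'|>2Q^{-2}\}\quad\text{satisfies}\quad v(E)\le2s/Q^4.
\]

\textbf{Step 3: inside a cell.} Fix a center $\beta'$ and let $A'=\{i\in A_s:1+t_i'\le1/Q\}$. On $A'$ we have $B(t_i')\ge\log(Q/2)$, so \eqref{eq:budget} gives $v(A')\lesssim s/\log N$. For $\beta$ assigned to $\beta'$, we bound the contributions to $\|b-b'\|_2^2$ from outside $A'$.
\begin{itemize}
\item On light indices, $b$ and $b'$ have entries at most $\sigma_sL/Q^2$ and sums $O(1)$. The contribution is $O(\sigma_sL/Q^2)$.
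\item By \eqref{eq:dist}, the set $E$ contributes $O(\sigma_sL^2/Q^4)$.
\item Every other index has $1+t_i'>1/Q$ and $|t_i-t_i'|\le2/Q^2$, so $|B(t_i)-B(t_i')|\le4/Q$. By \eqref{eq:budget}, the indices where this difference is nonzero have total $v$-weight $O(s)$. By \eqref{eq:dist}, the contribution is $O(\sigma_s/Q^2)$.
\end{itemize}
Outside $A'$, the distance from $b$ to $b'$ is thus $O(\sqrt{\sigma_sL}/Q)$. For large $C_1$ this is at most $\frac\delta2\sqrt{\sigma_sL}$. The set $A'$ depends only on the center. On it we apply \eqref{eq:vc} with $\lambda=O(1/\log N)$ and with $\delta/2$ in place of $\delta$. This covers the cell by $\exp(O(d\log(e\Lambda/\delta)))$ balls. Multiplying by the number of centers proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Let $G$ be the Gaussian vector. Projection onto a closed symmetric convex set is odd and $1$-Lipschitz. So $\langle\chi,b\rangle$ is a centered $\|b\|_2$-Lipschitz function of $G$, which gives the first claim.

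For the second claim we follow \cite{Rot,RR}. Fix $I$ with $|I|\le2\gamma m$. For small $\gamma$ and large $C$, we claim that $\operatorname{dist}(G,K_I)\le\sqrt m/10$ with probability at least $1/4$. For $p=1$ this holds because $K_I$ is a subspace of codimension at most $2\gamma m+2d+2$. For $p=2$, apply (T3) with $\alpha=1/20$ to the matrices $M^{-1/2}M_iM^{-1/2}$, $i\notin I$, using the pseudoinverse. In addition, $\|G|_I\|_2\le\sqrt m/20$ with probability at least $3/4$.

By Gaussian concentration, $\operatorname{dist}(G,K_I)>\sqrt m/4$ has probability at most $e^{-cm}$, with $c$ independent of $\gamma$. There are $e^{O(\gamma\log(1/\gamma))m}$ sets $I$. For small $\gamma$, with probability at least $3/4$, all these distances are therefore at most $\sqrt m/4$. Also $\E\max\{|G_1|-1,0\}^2>0.15$. Hence $\operatorname{dist}(G,[-1,1]^m)\ge\sqrt m/3$ with probability at least $3/4$.

Assume both events, and suppose that $I_1=\{i:|\chi_i|=1\}$ has fewer than $\gamma m$ elements. Inactive constraints can be dropped from a convex program. So $\chi$ is also the nearest point of $K_{I_0}\cap\{|\chi_i|\le1\text{ for }i\in I_1\}$. This set contains $K_{I_0\cup I_1}$. Thus $\sqrt m/3\le\|G-\chi\|_2\le\sqrt m/4$, a contradiction.
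\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
\textbf{One round.} Let $I_0$ be the frozen set, and take $\chi$ from Lemma~\ref{lem:color}. For $\beta\in U_s$, \eqref{eq:split} gives
\[
\sum\nolimits_i\chi_iw_ig_{y_i}(x_i\beta)=\sum\nolimits_i\chi_iw_iP_i(\beta)+ps\,\langle\chi,h_s(\beta)+b_s(\beta)\rangle.
\]
For $p=1$ we used $\sum_i\chi_iv_it_i=0$ to exchange $\phi_0$ and $\phi_1$. Since $\chi\in K$, the first sum on the right has absolute value at most $\kappa F(\beta)$.

Let $T_s=\{h_s(\beta)+b_s(\beta):\beta\in U_s\}$ and $T=\bigcup_{s\le V}T_s$. By Lemmas~\ref{lem:smooth} and~\ref{lem:barrier}, $T$ has radius $O(\sqrt{NJL/m})$, and
\[
\log\cN\big(T,\delta\sqrt{NJL/m}\big)\lesssim\log(eL)+d\log(e\Lambda/\delta).
\]
The first term is absorbed by the second, because $N\le d$ and
\begin{equation}\label{eq:logL}
\log(eL)=\log(e\Lambda)+\log\log N\lesssim N\log(e\Lambda).
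\end{equation}
By (T1), $\E\sup_{b\in T}|\langle\chi,b\rangle|\lesssim\sqrt{\Gamma/m}$. For $s=2^jV$ with $j\ge1$, the same lemmas and (T1) give $\E\sup_{b\in T_s}|\langle\chi,b\rangle|\lesssim2^{-j/2}\sqrt{dL\log(eL)/m}$. By \eqref{eq:logL}, these terms sum to $O(\sqrt{\Gamma/m})$. Therefore
\begin{equation}\label{eq:round}
\E\sup_{\beta\in D(\eta)}\frac{|\sum_i\chi_iw_ig_{y_i}(x_i\beta)|}{F(\beta)}\lesssim\sqrt{\Gamma/m}.
\end{equation}
Redraw $\chi$ until at least $\gamma m$ coordinates equal $\pm1$. This at most doubles the expectation in \eqref{eq:round}. Negate $\chi$ if needed, so that at least $\gamma m/2$ coordinates equal $-1$, and replace $w_i$ by $w_i(1+\chi_i)\ge0$.

\textbf{All rounds.} Start with unit weights, and repeat while the support exceeds $k=C_2\Gamma/\eps^2$. Let $m_l>k$ be the support size in round $l$, and let $\eps_l$ be the supremum in \eqref{eq:round} for that round. The $m_l$ decrease geometrically, so $\E\sum_l\eps_l\lesssim\sqrt{\Gamma/k}$. For large $C_2$, Markov's inequality gives $\sum_l\eps_l\le\eps/2$ with probability at least $0.95$. Multiplying the factors $1\pm\eps_l$ proves \eqref{eq:coreset}.

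There are $O(\log n)$ rounds, each with at most two projections in expectation. Lemma~\ref{lem:freeze} needs the scores only up to constant factors. For $p=2$, the $\pi_i$ are proportional to the leverage scores of the rows $\sqrt{v_i}\,a_i$. For $p=1$, we estimate the $r_i(\tau)$ for $O(\log Y)$ values of $\tau$ by sampling, using (T4), with total failure probability at most $0.05$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:largep}]
Constants may depend on $p$. For $y_i\ge1$ we have $g_{y_i}(x_i\beta)=c_{y_i}+y_i\psi(t_i)$ with $\psi(t)=(1+t)^p-1-p\log(1+t)$. The function $\psi$ is positive except for a double zero at $0$. Its behavior at $-1$ and $\infty$ then gives
\[
t^2+|t|^p\lesssim\psi(t)\lesssim Lt^2+|t|^p\qquad\text{for }t>e^{-L}-1.
\]
Apply (T7) with exponent $2$ to the rows $\sqrt{y_i}\,a_i$, and with exponent $p$ to the rows $(x_i,-y_i^{1/p})$, which include the zero counts. The constants $c_{y_i}$ have total sensitivity at most $1$. We obtain numbers $s_i\ge\sup_{\beta\in D(\eta)}g_{y_i}(x_i\beta)/f(\beta)$ with $\sum_is_i\lesssim S$.

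We may assume that $\eps$ is small. For $z^p\ge(4Y/\eps)^2$ we have $g_y(z)=(1\pm\eps)z^p$. For smaller $z>\eta$ and $y\ge1$, the function $g_y$ is unimodal with values in $[1,(YL/\eps)^{O(1)}]$. So every $g_y$ is within a factor $1\pm O(\eps)$ of a function $\tilde g_y$ with $(L/\eps)^{O(1)}$ pieces, each constant or equal to $z^p$. Let $\tilde f$ be the corresponding loss. Consider the $[0,1]$-valued functions $i\mapsto\tilde g_{y_i}(x_i\beta)/(2s_i\tilde f(\beta))$.

Whether such a value exceeds a fixed threshold is determined by $(L/\eps)^{O(1)}$ affine inequalities in $(\beta,\tilde f(\beta)^{1/p})\in\R^{d+1}$. Counting the cells of a hyperplane arrangement bounds the pseudo-dimension by $O(d\log(eL/\eps))$. When $i$ is sampled proportionally to $s_i$, each function has mean $1/(2\sum_is_i)$. Apply (T6) with $\nu$ equal to this mean, and rescale $\eps$.
\end{proof}

\section{Proofs for the main approximation result}

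\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta\in D(0)$. Then $\beta+\eta e_1\in D(\eta)$ and $f(\beta)\ge n_+$.

First let $p\in\{1,2\}$ and $y\ge1$. For $p=1$ we have $g_y'\le1\le g_y$. For $p=2$, \eqref{eq:split} gives
\[
g_y'(z)\le4\max\{z-\sqrt y,0\}\le2\big(1+(z-\sqrt y)^2\big)\le2g_y(z).
\]
So $g_y(z+\eta)\le e^{2\eta}g_y(z)$. For $y=0$ we have $(z+\eta)^p\le(1+\eta)z^p+2\eta$. Hence $f(\beta+\eta e_1)\le e^{2\eta}f(\beta)+2\eta n$.

Now let $p>2$. The inequality $\log x\le x/2$, applied to $x=z^p/y$, gives $z^p\le2g_y(z)+2y$. This also holds for $y=0$. Thus $g_y'(z)\le p(1+z^p)\le2p(g_y(z)+2Y)$, and so $f(\beta+\eta e_1)+2Yn\le e^{2p\eta}(f(\beta)+2Yn)$.

In both cases, our choice of $\eta$ gives $\inf_{D(\eta)}f\le(1+\eps/10)\inf_{D(0)}f$. By \eqref{eq:coreset}, the approximation ratio of $\tilde\beta$ is at most $(1+\eps/10)^3/(1-\eps/10)\le1+\eps$.
\end{proof}

\section{Proofs for the lower bounds}

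Apart from the parameters defined in the introduction, notation in this section is local.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose small constants $\gamma$ and $c_1$, and then $c$ and $C$. Put
\[
q=\max\{4,\lfloor\gamma\Lambda\rfloor\},\quad h=\lfloor\gamma L/q\rfloor,\quad \nu=\lfloor c_1\eps^{-2}\log q\rfloor,\quad d_1=\lfloor d/10\rfloor,\quad N_1=\lceil N/10\rceil.
\]
The hypotheses ensure that $h\ge1$, $\gamma L/2\le qh\le\gamma L$, $q\le4\Lambda$ and $16\log q\le\nu\le d/4$. For $p=1$, let $J_1=1+\lfloor\frac14\log_2(R/N)\rfloor$ and $\delta=N^{-2/3}$. For $p=2$, let $J_1=1$ and $\delta=N^{-1/2}$. By Hoeffding's inequality and a union bound, there are $\sigma_1,\dots,\sigma_q\in\{\pm1\}^\nu$ with pairwise Hamming distances at least $\nu/4$.

\textbf{The data.} A \emph{cluster} is a pair $\kappa=(\alpha,\theta)$ with $\alpha\in[N_1]$ and $\theta\in\{2^{i/h}:0\le i<J_1h\}$. A \emph{type} is a tuple $(\kappa,j,a,r)$ with $j\in[d_1]$, $a\in[q]$ and $r\in[\nu]$. Its row has the following entries, and zeros elsewhere:
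\begin{itemize}
\item the intercept $1$;
\item $(\theta^{-2},\theta^{-3})$ in two coordinates reserved for $\alpha$;
\item $\theta^{-2}(1,a,a^2)$ in three coordinates reserved for $j$;
\item $\theta^{-2}\sigma_{a,r}$ in one coordinate reserved for $r$.
\end{itemize}
This uses $1+2N_1+3d_1+\nu\le d$ coordinates. The row appears $W_\kappa=\lceil\theta^{7/2}\rceil$ times, always with count $Y$. There are $N_1J_1h\,d_1q\nu\gtrsim\Gamma/\eps^2$ types. We show that a coreset uses at least $1/100$ of them.

\textbf{The queries.} A query is given by a cluster $\kappa^*=(\alpha^*,\theta^*)$, labels $b\in([q]\cup\{\bot\})^{d_1}$ and signs $\xi\in\{\pm1\}^\nu$. Let $\Delta(a,a')=(a-a')^2/q^2$ and $\Delta(a,\bot)=1$. For a type $(\kappa,j,a,r)$ put $\varrho=\theta^*/\theta$ and
\[
\zeta=\Omega+\delta\varrho^2\Big(\Delta(a,b_j)+\frac{1-\sigma_{a,r}\xi_r}2\Big),\qquad
\Omega=\begin{cases}1-3\varrho^2+2\varrho^3=(1-\varrho)^2(1+2\varrho)&\alpha=\alpha^*,\\ 1&\alpha\ne\alpha^*.\end{cases}
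\]
For a fixed query, $\zeta$ is a linear function of the row, and $\zeta\ge0$ on all rows. Let $\eta'=2\eta Y^{-1/p}\le2e^{-L/2}<1$ and $z=\eta'+(1-\eta')\zeta$. There is a $\beta$ with $x\beta=Y^{1/p}z\ge2\eta$ for all rows, so $\beta\in D(\eta)$. The loss of a row is $c_Y+Y\psi(\zeta)$, where $\psi(\zeta)=z^p-1-p\log z$. Since $z$ lies between $\zeta$ and $1$, we have $0\le\psi(\zeta)\le\zeta^p-1-p\log\zeta$.

The implicit constants in the next three estimates do not depend on $\gamma$ or $c_1$.

\textbf{The other clusters.} For $\kappa\ne\kappa^*$, let $\Psi_\kappa$ be the maximum of $\psi$ on $[\Omega,\Omega+2\delta\varrho^2]$. We claim that
\begin{equation}\label{eq:others}
\sum_{\kappa\ne\kappa^*}\frac{W_\kappa}{W_{\kappa^*}}\Psi_\kappa\lesssim h.
\end{equation}
Write $\varrho=2^{i/h}$ with $i\in\mathbb Z$, and note that $W_\kappa/W_{\kappa^*}\le2\varrho^{-7/2}$. For $p=2$, only $|i|<h$ occurs.
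\begin{itemize}
\item If $\alpha\ne\alpha^*$, then $\Psi_\kappa\lesssim\min\{\varrho^4,\varrho^3\}/N$. For $p=1$ this follows from $\psi(1+t)\lesssim\min\{t^2,t^{3/2}\}$ for $t\ge0$. For $p=2$ it follows from $\psi(1+t)\lesssim t^2$ and $1/2<\varrho<2$.
\item If $\alpha=\alpha^*$ and $\varrho\le1/2$, then $\zeta\ge1/2$ and $|\zeta-1|\le3\varrho^2$. So $\Psi_\kappa\lesssim\varrho^4$.
\item If $\alpha=\alpha^*$ and $\varrho\ge2$, then $p=1$ and $1\le\zeta\lesssim\varrho^3$. So $\Psi_\kappa\lesssim\varrho^3$.
\item If $\alpha=\alpha^*$ and $0<|i|<h$, then $(i/h)^2\lesssim\zeta\lesssim1$. So $\Psi_\kappa\lesssim\log(eh/|i|)$.
\end{itemize}
Now $\varrho^{-7/2}\min\{\varrho^4,\varrho^3\}=2^{-|i|/(2h)}$. Both $\sum_{i\in\mathbb Z}2^{-|i|/(2h)}$ and $\sum_{0<i<h}\log(eh/i)$ are $O(h)$, which proves \eqref{eq:others}.

\textbf{The selected cluster.} In $\kappa^*$ we have $\Omega=0$ and $\varrho=1$. For any cluster $\kappa$ and any $a'\in[q]\cup\{\bot\}$, define
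\[
\lambda_\kappa(a,a')=\psi\big(\Omega+\delta\varrho^2\Delta(a,a')\big)-\psi\big(\Omega+\delta\varrho^2(\Delta(a,a')+1)\big).
\]
For $\kappa\ne\kappa^*$ we have $|\lambda_\kappa|\le\Psi_\kappa$. For $\kappa^*$ we claim that
\begin{equation}\label{eq:diag}
\lambda_{\kappa^*}(a,a)\ge L/4,\qquad\qquad\sum_{a\ne a'}|\lambda_{\kappa^*}(a,a')|\lesssim q\quad\text{for each fixed }a'.
\end{equation}
Indeed, $\psi(0)-\psi(\delta)\ge p\log(\delta/\eta')-1$. For $p=1$ this is at least $L-\frac23\log N-2\ge L/3-2$. For $p=2$ it is at least $\log(Y/(N\eta^2))-3\ge L/2-3$, because $Y/\eta^2\ge N^2$. For $a\ne a'$, both values of $z$ are at most $2$, and their ratio is at most $2/\Delta(a,a')$. So $|\lambda_{\kappa^*}(a,a')|\lesssim\log(e/\Delta(a,a'))$, and these terms sum over $a$ to $O(q)$.

\textbf{The total loss.} Every query satisfies
\begin{equation}\label{eq:total}
f(\beta)\lesssim YW_{\kappa^*}\,d_1\nu L.
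\end{equation}
To see this, fix $(j,r)$ and measure losses in units of $YW_{\kappa^*}$. In $\kappa^*$, the label $a=b_j$ has $\psi\le2L$, and each other label has $\psi\lesssim\log N+\log(e/\Delta(a,b_j))$. Their sum is $O(L+q\log N)=O(L)$. By \eqref{eq:others}, the $\psi$-terms of the other clusters sum to $O(qh)$. Finally, $c_Y/Y\lesssim1/R$ and $\sum_\kappa W_\kappa\lesssim Nh2^{7J_1/2}\lesssim Rh$. So the terms $c_Y$ also sum to $O(qh)$, and $qh\le L$.

\textbf{A sparse weighting has large fluctuations.} Suppose that a coreset $w$ uses fewer than $1/100$ of the types. Write the total weight of a type as $W_\kappa(1+e_{\kappa jar})$, so that $e_{\kappa jar}=-1$ for unused types. For uniformly random $\xi$, put
\[
Z_{\kappa ja}(\xi)=\sum_{r}e_{\kappa jar}\,\sigma_{a,r}\,\xi_r,\qquad\qquad\mathcal Z_\kappa=\sum_j\E\max_a|Z_{\kappa ja}(\xi)|.
\]
Call $(\kappa,j,a)$ \emph{sparse} if at most $\nu/16$ of its types are used. Fewer than $16\%$ of the triples are not sparse. So at least half of the pairs $(\kappa,j)$ have at least $q/2\ge2$ sparse labels.

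Fix such a pair, and clip the vectors $(e_{\kappa jar}\sigma_{a,r})_r$ to $[-1,1]^\nu$. For two sparse labels, the clipped vectors differ by $2$ in at least $\nu/4-2\nu/16=\nu/8$ coordinates. By (T5) and $\nu\ge\log q$, we get $\E\max_a|Z_{\kappa ja}|\gtrsim\sqrt{\nu\log q}$. Choose $\kappa^*$ to maximize $\mathcal Z_\kappa$. Then
\begin{equation}\label{eq:fluct}
\mathcal Z_{\kappa^*}\gtrsim d_1\sqrt{\nu\log q}.
\end{equation}

\textbf{A query detects the fluctuations.} Let $\mathrm{Err}(b,\xi)=(f_w(\beta)-f(\beta))/(YW_{\kappa^*})$ for the query $(\kappa^*,b,\xi)$. Negating $\xi$ exchanges the two arguments of $\psi$ in the definition of $\lambda_\kappa$. Hence
\[
\mathrm{Err}(b,\xi)-\mathrm{Err}(b,-\xi)=\sum_\kappa\frac{W_\kappa}{W_{\kappa^*}}\sum_{j,a}\lambda_\kappa(a,b_j)\,Z_{\kappa ja}(\xi).
\]
We choose $b=b(\xi)$ as follows. For each $j$, take the first label $a$ that maximizes $|Z_{\kappa^*ja}(\xi)|$. Set $b_j=a$ if $Z_{\kappa^*ja}(\xi)>0$, and $b_j=\bot$ otherwise.

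By \eqref{eq:diag} and the symmetry of $\xi$, the terms with $\kappa=\kappa^*$ and $a=b_j$ have total expectation at least $(L/8)\mathcal Z_{\kappa^*}$. By \eqref{eq:others}, \eqref{eq:diag} and the choice of $\kappa^*$, the other terms have total expected absolute value $O(q+qh)\mathcal Z_{\kappa^*}=O(\gamma L)\mathcal Z_{\kappa^*}$. For small $\gamma$, \eqref{eq:fluct} therefore gives
\[
\E\big[\mathrm{Err}(b(\xi),\xi)-\mathrm{Err}(b(\xi),-\xi)\big]\ge\frac L{16}\mathcal Z_{\kappa^*}\gtrsim Ld_1\sqrt{\nu\log q}.
\]
By \eqref{eq:coreset} and \eqref{eq:total}, the left side is $O(\eps Ld_1\nu)$. So $\nu\gtrsim\eps^{-2}\log q$, with a constant independent of $c_1$. For small $c_1$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eta}]
Take each row $x_j=(1,\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$, $j\in[m]$, once with count $0$ and once with count $2$. The copies with count $0$ ensure $\rho\le2$. At $\beta=e_1$ all losses lie in $[1,2]$, so the weights of a coreset sum to $O(m)$.

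Now take $\beta=(1+2\eta,-\cos\frac{2\pi j}m,-\sin\frac{2\pi j}m)\in D(\eta)$. Then $x_j\beta=2\eta$, and $x_i\beta\in[m^{-2},3]$ for $i\ne j$. The copy of $x_j$ with count $2$ has loss at least $m^2$. Every other observation has loss $O(\log m)$. If the coreset omits that copy, then $f_w(\beta)=O(m\log m)<f(\beta)/2$ for large $m$. So the coreset contains all $m$ copies with count $2$.
\end{proof}

\end{document}
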